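# Sharp Limits on Over-Relaxation in Constraint Decomposition Methods for Quadratic Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tai's successive subspace correction method for a quadratic energy over a fixed sum of $m$ convex sets, with relaxation parameter $\gamma\in[1,2)$. We find the exact range of $\gamma$ in which it always converges, for $2\le m\le 9$ and for all sufficiently large $m$. The threshold is $3/2$ for two sets and $1+3\pi/(4m)+O(m^{-2})$ as $m\to\infty$. For the obstacle problem with two overlapping subdomains, started from the obstacle, every $\gamma>1$ destroys the linear rate known for $\gamma=1$. The worst-case relative squared error after $n$ sweeps has exact order $1/n$ when $1<\gamma<3/2$.

## 1 Introduction

Let $V$ be a real Hilbert space with inner product $a(\cdot,\cdot)$ and norm $\|\cdot\|$. Our subject is the problem

$$\min_{v\in K}F(v),\qquad F(v)=\tfrac12a(v,v)-l(v),\qquad K=\sum_{i=1}^mK_i, \tag{1}$$

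where $l\in V'$, $m\ge2$, and $K$ and the $K_i$ are nonempty, closed and convex. The minimizer is denoted by $u$. The leading example is the obstacle problem

$$V=H_0^1(\Omega),\qquad a(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx,\qquad K=\{v\in V\mid v\ge0\}, \tag{2}$$

with one set $K_i$ for each color of an overlapping domain decomposition.

The successive method of Tai [15, Algorithm 2] minimizes over one component at a time and multiplies each correction by a parameter $\gamma$. For $\gamma=1$ and a start below the solution, Tai obtained a mesh-independent linear rate for (2). He suggested that $\gamma>1$ might be faster and left that case unanalyzed. Without constraints the method is block SOR, whose classical range is $0<\gamma<2$.

Later work developed two-level and multigrid methods, including constraint decompositions that are renewed in every sweep; see Tai [16], Badea, Tai and Wang [1], Gräser and Kornhuber [9], and Bueler and Farrell [5]. Park [13] recently characterized the sharp contraction factor of a large class of successive methods. His hypotheses make each step feasible and energy decreasing. The same is true of projected SOR [6], which relaxes before projecting. Mangasarian [11] also relaxes after projecting, but with a factor of at most one. With $\gamma>1$, Tai's iterates can leave $K$ and their energy can increase, so these analyses do not apply.

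For two blocks and $\gamma=1$, an $O(1/n)$ bound is known [2, 3]. In a special symmetric case the two-block method is a heavy-ball iteration, for which sufficient conditions are given in [7]. We know of no earlier sharp result for Tai's method with $\gamma>1$.

We prove the following for $1\le\gamma<2$.

* For $2\le m\le9$, and for all sufficiently large $m$, the method converges on every problem (1) if and only if $\gamma$ is below an explicit threshold. The threshold is $3/2$ for $m=2$, $(\sqrt{13}-1)/2$ for $m=4$, and $1+3\pi/(4m)+O(m^{-2})$ for large $m$. For the remaining $m$ we give two-sided bounds. No $\gamma>1$ is safe for all $m$.
* The value $3/2$ is already sharp for (2), on every overlapping decomposition with two colors. On an interval, for $\gamma>3/2$, convergence can fail even from the start recommended in [15], namely the obstacle.
* For (2) with two colors and that start, linear convergence can fail for every $\gamma>1$. For $1<\gamma<3/2$ the relative squared error, maximized over loads, has exact order $1/n$.

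Our convergence proof uses multipliers of Zames–Falb type [18] and a continuation argument modeled on Megretski and Rantzer [12]. Lessard, Recht and Packard [10] applied such tools to optimization. Our cycles on regular polygons follow ideas of Seiler and Carrasco [14] and of Goujaud, Taylor and Dieuleveut [8]. The main work here is to find multipliers that succeed up to the very parameter at which a cycle appears.

Section 2 states the algorithm. Section 3 determines its range of convergence for (1). Section 4 treats the obstacle problem, and Section 5 discusses the scope of the results.

## 2 The over-relaxed space decomposition algorithm

**Algorithm 1** *[Successive subspace correction with relaxation].*

1. *Take $u_i^0\in K_i$ and $\gamma\in[1,2)$.*
2. *For $n\ge0$ and $i=1,\dots,m$ in turn, compute*

$$\hat u_i^{n+1}=\operatorname*{arg\,min}_{v\in K_i}F\Big(\sum_{j<i}u_j^{n+1}+v+\sum_{j>i}u_j^n\Big),\qquad u_i^{n+1}=u_i^n+\gamma(\hat u_i^{n+1}-u_i^n).$$

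We write $u^n=\sum_iu_i^n$, define $b\in V$ by $l=a(b,\cdot)$, and fix a decomposition $u=\sum_iu_i$ with $u_i\in K_i$. The indices of $K_i$ and $u_i$ are read modulo $m$. Throughout,

$$\beta=\gamma-1,\qquad \tau=\frac\beta\gamma,\qquad s=1-2\tau=\frac{1-\beta}{1+\beta}.$$

Number the steps consecutively by $x_{(n-1)m+i}=u_i^n$ and $p_{(n-1)m+i}=\hat u_i^n$. Put

$$w_k=\sum_{j=0}^{m-1}x_{k-j},\qquad e_k=x_k-x_{k-m}=w_k-w_{k-1},\qquad g_k=w_k-\tau e_k-b .$$

Then $u^n=w_{nm}$ and $p_k=x_k-\tau e_k$. The local minimizer $p_k\in K_k$ is characterized by

$$a(g_k,v-p_k)\ge0\qquad\forall v\in K_k. \tag{3}$$

The thresholds are described by the function

$$U_\gamma(\theta)=\arctan\Big(s\tan\frac{2\pi-\theta}{2m}\Big)-\arg(1+\beta e^{\mathrm i\theta}),\qquad0<\theta<\pi .$$

It is strictly decreasing in $\gamma$, positive at $\gamma=1$ and negative at $\gamma=2$. Let $\gamma_m(\theta)\in(1,2)$ be its zero. Equivalently, $\beta=\gamma_m(\theta)-1$ solves the quadratic equation

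$$\beta(1+\beta)\sin\theta=(1-\beta)(1+\beta\cos\theta)\tan\frac{2\pi-\theta}{2m}. \tag{4}$$

## 3 Convergence analysis for the over-relaxed algorithm

### 3.1 A sufficient condition for convergence

For real $\omega$ and integers $j\ne0$, let

$$z=e^{\mathrm im\omega},\quad X=\cot\frac\omega2,\quad Y=\cot\frac{m\omega}2,\qquad q_j(\omega)=\operatorname{Re}\big[(s+\mathrm iX)(s-\mathrm iY)(1-z^j)\big].$$

The next proof shows that $q_j$ extends to an even trigonometric polynomial. We call $\gamma$ *certified* if there are finitely many weights $c_j\ge0$ such that

$$\sum_jjc_j=-1,\qquad Q(\omega):=\sum_jc_jq_j(\omega)>0\quad\forall\omega. \tag{5}$$

Given such weights, let $L=m\max\{|j|:c_j>0\}$. Since $w_k$ may be infeasible, we measure the energy at $P_k=\sum_{j=0}^{m-1}p_{k-j}\in K$. Define

$$d_k=F(P_k)-F(u)\quad(k\ge m),\qquad E_k=\sum_{|r|\le L}\|e_{k+r}\|^2,\quad \mathcal E_k=d_k+E_k\quad(k>L).$$

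Because $d_k\ge\frac12\|P_k-u\|^2$, we have $\|w_k-u\|^2\le C\mathcal E_k$.

**Lemma 1** *Suppose that every number in $[1,\gamma]$ is certified. Then $u^n\to u$. Moreover, with $C$ depending only on $m$, $\gamma$ and the weights chosen for $\gamma$,*

$$\sum_{k\ge k_0}\|e_k\|^2\le C\mathcal E_{k_0},\qquad \sup_{k\ge k_0}\mathcal E_k\le C\mathcal E_{k_0}\qquad\forall k_0>L. \tag{6}$$

**Proof.** *Step 1: an identity.* Set

$$\Delta_k=P_k-P_{k-1}=p_k-p_{k-m}=(1-\tau)e_k+\tau e_{k-m},\qquad \bar g_k=\tfrac12(P_k+P_{k-1})-b .$$

Then $d_k-d_{k-1}=a(\bar g_k,\Delta_k)$. By (3), $a(g_k,\Delta_k)\le0\le a(g_{k-m},\Delta_k)$. Both $\bar g_k-g_k$ and $\bar g_k-g_{k-m}$ are linear combinations of $e_{k-m},\dots,e_k$. Hence

$$|d_k-d_{k-1}|\le C\sum_{r=0}^m\|e_{k-r}\|^2,\qquad k>m. \tag{7}$$

Let $\sum^{(j)}$ mean $\sum_{t=1}^j$ if $j>0$, and $-\sum_{t=j+1}^0$ if $j<0$. Then $p_{k+jm}-p_k=\sum^{(j)}\Delta_{k+tm}$, so

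$$a(g_k,p_{k+jm}-p_k)=\sum\nolimits^{(j)}(d_{k+tm}-d_{k+tm-1})-B_{j,k}, \tag{8}$$

where

$$B_{j,k}=\sum\nolimits^{(j)}a(\bar g_{k+tm}-g_k,\Delta_{k+tm})=\sum_{r,r'}M^j_{rr'}\,a(e_{k+r},e_{k+r'}).$$

Here $r,r'$ lie between $0$ and $jm$, and the coefficients are polynomials in $\tau$ that do not depend on $k$.

Identity (8) is algebraic and holds for any sequence $x_k$. Apply it with $V=\mathbb C$, $b=0$ and $x_k=e^{\mathrm ik\omega}$, where $z\ne1$. In this case $F(P_k)$ is constant and

$$p_k=\tfrac12(s-\mathrm iY)e_k,\qquad g_k=\tfrac12(s-\mathrm iX)e_k,\qquad a(g_k,p_{k+jm}-p_k)=-\tfrac14q_j(\omega)|e_k|^2. \tag{9}$$

Therefore $\sum_{r,r'}M^j_{rr'}\cos((r-r')\omega)=q_j(\omega)/4$.

*Step 2: an a priori estimate.* Fix $\gamma_0\in[1,\gamma]$ and weights for it. Allow arbitrary initial values in $V$, and let each step use its own relaxation parameter within $\eta$ of $\gamma_0$. Then (7) and (8) remain valid. The coefficients of $B_{j,k}$ differ from those for $\gamma_0$ by $O(\eta)$, uniformly in $k$.

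Assume for now that $\sum\|e_k\|^2<\infty$. By (7), $d_k$ has a limit $d_\infty\ge0$. The left side of (8) is nonnegative by (3). Multiply (8) by $c_j$ and sum over $j$ and $k\ge k_0$. Using $\sum jc_j=-1$ and (7), we obtain

$$\sum_{k\ge k_0}\sum_jc_jB_{j,k}\le d_{k_0}-d_\infty+CE_{k_0}.$$

On the left, first replace the coefficients by those for $\gamma_0$. Then replace $e_k$ by zero for $k<k_0$ and extend the sum to all $k\in\mathbb Z$. The second operation changes the sum by at most $CE_{k_0}$. Parseval's identity now gives

$$\big(\tfrac14\min Q-C\eta\big)\sum_{k\ge k_0}\|e_k\|^2\le d_{k_0}+CE_{k_0}. \tag{10}$$

Fix $\eta>0$ so small that the factor on the left is positive.

*Step 3: continuation.* Call a parameter *summable* if, when it is used in every step, $\sum\|e_k\|^2<\infty$ for all initial values in $V$. The parameter $1$ is summable, because then $d_{k-1}-d_k\ge\frac12\|e_k\|^2$ for $k>m$.

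Let $\gamma',\gamma''\in[1,\gamma]$ lie within $\eta$ of $\gamma_0$, with $\gamma'$ summable. Run $N$ sweeps with $\gamma''$ and all later sweeps with $\gamma'$. Estimate (10) applies with $k_0=L+1$, and its right side is independent of $N$ for large $N$. Letting $N\to\infty$ shows that $\gamma''$ is summable.

Summability is thus locally constant on $[1,\gamma]$, so $\gamma$ is summable. Taking $\gamma_0=\gamma$ in (10) proves the first part of (6). The second part follows from it and (7).

*Step 4: identification of the limit.* We use an argument familiar from Dykstra's algorithm [4]. By convexity and (3),

$$d_k\le a(P_k-b,P_k-u)\le\sum_{j=0}^{m-1}a(P_k-b-g_{k-j},\,p_{k-j}-u_{k-j}).$$

The first arguments are $O(E_k^{1/2})$. The second are $O(k^{1/2})$, since $\sum\|e_k\|^2<\infty$. As $\sum E_k<\infty$, we have $\liminf kE_k=0$, and hence $\liminf\mathcal E_k=0$. By (6), $\mathcal E_k\to0$. ∎

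We next reduce (5) to an inequality between two angles. Let $D_r(\theta)=\sum_{j=1}^r\sin j\theta$. With $t=\cos\theta$,

$$D_2=(1+2t)\sin\theta,\qquad D_3=2t(1+2t)\sin\theta .$$

**Lemma 2** *Let $r\in\{2,3\}$ and $0\le\mu\le s/m$. If $U_\gamma>\arctan(\mu D_r)$ on $(0,\pi)$, then $\gamma$ is certified.*

**Proof.** Take $c_{-1}=1-\mu/2$ and $c_r=c_{-r-1}=\mu/2$, so that $\sum jc_j=-1$. For $z=e^{\mathrm i\theta}$ we have

$$(s+\mathrm iY)(1-z)=\frac2\gamma(1+\beta z),\qquad\sum_jc_j\frac{1-z^{-j}}{1-z}=1+\mathrm i\mu D_r(\theta).$$

Conjugating in the definition of $q_j$ therefore gives

$$Q=\frac2\gamma\operatorname{Re}\big[(s-\mathrm iX)(1+\beta z)(1+\mathrm i\mu D_r(\theta))\big]. \tag{11}$$

Since $Q$ is even and periodic, we may assume $0\le\omega<2\pi$ and $0\le\theta\le\pi$. At $\omega=0$, the limit is

$$Q=2s+4m(\tau+\mu D_r'(0))>0.$$

If $\omega\ne0$ and $\theta\in\{0,\pi\}$, then $Q=2s(1\pm\beta)/\gamma>0$.

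If $0<\theta<\pi$, then $\theta/m\le\omega\le2\pi-(2\pi-\theta)/m$. Thus

$$-\frac\pi2+\arctan\Big(s\tan\frac\theta{2m}\Big)\le\arg(s-\mathrm iX)\le\frac\pi2-\arctan\Big(s\tan\frac{2\pi-\theta}{2m}\Big).$$

By hypothesis, the arguments of the three factors in (11) add up to less than $\pi/2$.

For the lower bound, note that $D_2\ge-1$, with $D_2\ge0$ for $\theta\le2\pi/3$. Likewise $D_3\ge-1/4$, with $D_3\ge0$ for $\theta\le\pi/2$. In both cases $\mu D_r>-s\theta/(2m)$. Since $\arg(1+\beta z)\ge0$, the arguments add up to more than $-\pi/2$. Hence $Q>0$. ∎

### 3.2 The range of convergence

**Theorem 1** *There is an absolute constant $m_0$ such that Algorithm 1 satisfies $u^n\to u$, for every problem (1) and all initial values, in each of the following cases:*

*(a) $\gamma<\gamma_m(\theta)$ for all $\theta\in(0,\pi)$, which holds in particular if $\gamma\le1+1/(2m)$;*

*(b) $2\le m\le9$ and $\gamma<\gamma_m(2\pi/3)$;*

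*(c) $m\ge m_0$ and $\gamma<\gamma_m(\pi/2)$.*

**Proof.** (a) Apply Lemmas 1 and 2 with $\mu=0$. If $\beta\le1/(2m)$, then $\beta(1+\beta)/(1-\beta)^2\le20\beta/9<\pi/(2m)$. The left side of (4) is then smaller than the right side for every $\theta$.

For (b) and (c), let $\bar\gamma$ be the stated bound. In the rest of this proof, $\beta$, $s$ and $U$ refer to $\bar\gamma$. Both $s$ and $U_\gamma$ increase strictly when $\gamma$ decreases. By the two lemmas, it suffices to find $r$ and $0\le\mu\le s/m$ such that

$$G:=U-\arctan(\mu D_r)\ge0\quad\text{on }(0,\pi).$$

(b) At $\theta_0=2\pi/3$ we have $U=D_2=D_3=0$, $D_2'=-3/2$, $D_3'=3/2$, and

$$U'(\theta_0)=\frac{\beta(\frac12-\beta)}{1-\beta+\beta^2}-\frac{1-\beta^2}{2m\big(1+\beta^2+2\beta\cos\frac{4\pi}{3m}\big)} .$$

Take $\mu=\frac23|U'(\theta_0)|$, with $r=2$ if $U'(\theta_0)<0$ and $r=3$ otherwise. Then $G(\theta_0)=G'(\theta_0)=0$. We show that $G$ is convex.

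The function $y\mapsto\arctan(s\tan y)$ is convex on $(0,\pi/2)$. Differentiating the other term of $U$ gives, with $t=\cos\theta$,

$$U''\ge\kappa(t)\sin\theta,\qquad\kappa(t)=\frac{\beta(1-\beta^2)}{(1+\beta^2+2\beta t)^2}.$$

Also,

$$(\arctan\mu D_r)''\le\mu(D_r'')^++2\mu^3D_r^-(D_r')^2,$$

where the superscripts $\pm$ denote positive and negative parts. We have $D_r''=R_r(t)\sin\theta$, with $R_2=-1-8t$ and $R_3=8-8t-36t^2$. Moreover $D_2^-\le\sin\theta$, $|D_2'|\le3$, $D_3^-\le\frac14\sin\theta$ and $|D_3'|\le6$. So $G$ is convex provided that

$$\kappa(t)\ge\mu R_r(t)^++18\mu^3\,\mathbf 1_{\{D_r<0\}},\qquad-1<t<1. \tag{12}$$

For $m=2$ we have $\beta=1/2$, $r=2$ and $\mu=1/6=s/m$. Multiply (12) by $y^2$, where $y=t+5/4$. The left side becomes $3/8$. The right side becomes

$$\tfrac16y^2(9-8y)^++\tfrac1{12}y^2\mathbf 1_{\{y<3/4\}}\le\tfrac9{32}+\tfrac3{64}<\tfrac38 .$$

For $3\le m\le9$, solving (4) gives the following values, rounded to four decimals.

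| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $\gamma_m(2\pi/3)$ | 1.3667 | 1.3028 | 1.2616 | 1.2318 | 1.2088 | 1.1904 | 1.1752 |
| $U'(\theta_0)$ | −0.0507 | −0.0057 | 0.0116 | 0.0197 | 0.0236 | 0.0256 | 0.0265 |
| $\kappa(0)$ | 0.2466 | 0.2308 | 0.2135 | 0.1975 | 0.1834 | 0.1709 | 0.1599 |

In each case $\mu<0.034<s/m$.

For $t\le0$, use $\kappa(t)\ge\kappa(0)$, $R_2\le7$ and $R_3\le76/9$. The right side of (12) is below $0.239$ for $m=3$ and below $0.03$ for $m=4$. For $5\le m\le9$ we have $\mu<0.018$, and it is below $0.153$. Thus (12) holds for $t\le0$.

For $t\ge0$ and $r=2$, the right side vanishes. For $t\ge0$ and $r=3$, it is at most $8\mu(1-t)$. In that case $4\beta\le1+\beta^2$, so convexity of $\kappa$ gives $\kappa(t)\ge\kappa(0)(1-t)\ge8\mu(1-t)$. This completes (b).

(c) By (4), $m\beta\to3\pi/4$ as $m\to\infty$. Consequently

$$mU\to\pi-\frac\theta2-\frac{3\pi}4\sin\theta\quad\text{in }C^2[0,\pi].$$

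Take $r=3$ and $\mu=-U'(\pi/2)/2$. Since $D_3(\pi/2)=0$ and $D_3'(\pi/2)=-2$, we have $G(\pi/2)=G'(\pi/2)=0$. Further, $m\mu\to1/4$, so $0\le\mu\le s/m$ for large $m$. In $C^2[0,\pi]$,

$$mG\to G_\infty=\pi-\frac\theta2-\frac{3\pi}4\sin\theta-\frac14D_3,\qquad G_\infty'=-t\Big(3t^2+t+\frac{3\pi}4-2\Big).$$

The last bracket is positive because $3\pi/4-2>1/12$. Hence $G_\infty$ is positive except at $\pi/2$, and $G_\infty''(\pi/2)>0$. For large $m$, therefore, $G$ is convex on a fixed neighborhood of $\pi/2$ and positive outside it. So $G\ge0$. ∎

### 3.3 The sharpness of the range

**Theorem 2** *Let $m\ge2$ and $N\ge3$ be integers, and let $\gamma_m(2\pi/N)\le\gamma<2$. There is a problem (1) with polytopes $K_i\subset\mathbb R^3$, and initial values $u_i^0\in K_i$, for which $u^n$ does not converge.*

**Proof.** Let $\theta=2\pi/N$ and $\omega=(\theta-2\pi)/m$. Consider the planar sequence $x_k=e^{\mathrm ik\omega}$ used in (9). Here $z=e^{\mathrm i\theta}$ and $X<0<Y$.

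The argument of $(s-\mathrm iX)(1+\beta z)$ is $\pi/2-U_\gamma(\theta)\in[\pi/2,\pi)$. By (11) with $\mu=0$, this gives $q_{-1}(\omega)\le0$. Also,

$$q_1(\omega)=q_{-1}(\omega)+2s(X-Y)\sin\theta<0.$$

Hence $a(g_k,p_{k\pm m}-p_k)\ge0$ by (9).

Let $\Pi_i$ be the filled regular $N$-gon with vertices $p_iz^j$. The points $p_{k\pm m}$ are the two neighbors of the vertex $p_k$. Therefore (3) holds with $\Pi_k$ in place of $K_k$.

To make the initial values feasible, we add a dimension. In $\mathbb C\times\mathbb R$, let $K_i$ be the pyramid with base $\Pi_i\times\{0\}$ and apex $u_i^0=(x_{i-m},1)$. Take $b=(0,-T)$.

We claim that, for large $T$, step $k$ has local minimizer $(p_k,0)$ and produces $(x_k,(-\beta)^{\lceil k/m\rceil})$. Suppose that this holds for the earlier steps. The gradient at the proposed minimizer is then $(g_k,t_k)$ with $t_k\ge T-m$. Inequality (3) holds on the base by the preceding paragraph. It holds at the apex for large $T$, uniformly in $k$, because $g_k$ and $p_k$ are bounded. This proves the claim.

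The first coordinate of $u^n$ is $w_0z^n$, with $w_0=(1-z^{-1})/(1-e^{-\mathrm i\omega})\ne0$. It does not converge. ∎

Taking $N=3$ and $N=4$ shows that the conditions in Theorem 1(b) and (c) are necessary as well as sufficient. From (4),

$$\gamma_2(2\pi/3)=\frac32,\qquad\gamma_4(2\pi/3)=\frac{\sqrt{13}-1}2,\qquad\gamma_m(\pi/2)=1+\frac{3\pi}{4m}+O(m^{-2}).$$

### 3.4 The rate of convergence for two sets

**Theorem 3** *Let $m=2$, $1\le\gamma<3/2$ and $R=\|u_1^0-u_1\|+\|u_2^0-u_2\|$. Then*

$$\|u^n-u\|^2\le CR^2/n,\qquad n\ge1,$$

*where $C$ depends only on $\gamma$.*

**Proof.** Lemma 1 applies by the proof of Theorem 1(b). Put

$$y_k=x_k-u_k,\quad g=u-b,\quad\tilde g_k=g_k-g,\quad\tilde p_k=p_k-u_k,\quad H_k=(1-\tau)y_k+\tau y_{k-1}.$$

Comparing the coefficients of $y_k$, $y_{k-1}$ and $y_{k-2}$ shows that

$$\tilde g_k=H_k+H_{k-1},\qquad2s\tilde p_k=H_k-H_{k-1}+s\tilde g_k-2\tau(1-\tau)e_k .$$

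Optimality of $u$ and (3) give $0\le a(g,\tilde p_k)\le-a(\tilde g_k,\tilde p_k)$. By Young's inequality,

$$2s\,a(g,\tilde p_k)+\frac s2\|\tilde g_k\|^2\le\|H_{k-1}\|^2-\|H_k\|^2+C\|e_k\|^2 .$$

Since $d_k=a(g,\tilde p_k+\tilde p_{k-1})+\frac12\|\tilde g_k-\tau e_{k-1}\|^2$, summation yields

$$\sum_{k=2}^Nd_k\le CR^2+C\sum_{k=1}^N\|e_k\|^2\qquad\forall N\ge2. \tag{13}$$

The points $p_k$ and $u_k$ are the projections of $b-x_{k-1}$ and $b-u_{k-1}$ onto $K_k$. Hence $\|y_k\|\le\gamma\|y_{k-1}\|+\beta\|y_{k-2}\|$, and $\|y_k\|\le CR$ for $k\le2L+1$. By (13), $\mathcal E_{L+1}\le CR^2$.

The first part of (6) and (13) now give $\sum_{k>L}\mathcal E_k\le CR^2$. The second part of (6) then gives $(k-L)\mathcal E_k\le CR^2$. Together with the bound on the first iterates, this proves the theorem. ∎

## 4 Over-relaxed domain decomposition for the obstacle problem

### 4.1 Decomposition into two colors

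Consider (2) on a bounded domain $\Omega\subset\mathbb R^d$. Let $\Omega=\Omega_1\cup\Omega_2$, where the $\Omega_i$ are open and intersect. Each may be a union of many subdomains of one color. Put

$$V_i=H_0^1(\Omega_i),\qquad K_i=K\cap V_i .$$

As usual, we assume a Lipschitz partition of unity $\chi_1,\chi_2\ge0$ with $\chi_iV\subset V_i$ and $|\nabla\chi_i|\le1/\delta$. Thus $\delta$ measures the overlap, and $K=K_1+K_2$.

Starting from the obstacle means taking $u_1^0=u_2^0=0$. This is the choice recommended in [15, §4.3], where it gives a linear rate for $\gamma=1$.

### 4.2 A reduction lemma

Let $\phi_1,\dots,\phi_q\in K$, and let $S$ be their span. Suppose that $\Lambda_1,\dots,\Lambda_q,\nu\in V'$ are nonnegative on $K$ and satisfy

$$\Lambda_j(\phi_k)=\delta_{jk},\qquad\nu(\phi_k)=0,\qquad\Big|a(\phi_j,v)-\sum_ka(\phi_j,\phi_k)\Lambda_k(v)\Big|\le\nu(v)\quad\forall v\in K. \tag{14}$$

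Suppose also that, for each $i$ and $j$, either $\phi_j\in V_i$ or $\Lambda_j$ vanishes on $V_i$.

**Lemma 3** *Let $u\in K\cap S$. Run Algorithm 1 for the energy $\frac12\|v-u\|^2$ and the sets $K_i\cap S$, and suppose that the components $x_k$ stay bounded. Then, for large $T$, problem (2) with $l=a(u,\cdot)-T\nu$ has solution $u$ and produces the same iterates from the same initial values.*

**Proof.** The functional $F'(u)=T\nu$ is nonnegative on $K$ and vanishes at $u$. So $u$ is the solution.

Consider a step of the reduced iteration on $K_i\cap S$, with minimizer $p$ and gradient $g=\sum_jt_j\phi_j$. Then $a(g,p)=0$, and $a(g,\phi_k)\ge0$ whenever $\phi_k\in V_i$. The corresponding gradient for (2) is $a(g,\cdot)+T\nu$. It vanishes at $p$. For $v\in K_i$, (14) gives

$$a(g,v)+T\nu(v)\ge\sum_ka(g,\phi_k)\Lambda_k(v)+\Big(T-\sum_j|t_j|\Big)\nu(v).$$

This is nonnegative in every step once $T$ is large. So $p$ is also the minimizer over $K_i$. ∎

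Such systems exist in any overlap. Take a closed spherical shell $D\subset\Omega_1\cap\Omega_2$, or an interval if $d=1$. Let $\sigma:D\to[0,1]$ be the radial harmonic function (affine if $d=1$) with boundary values $0$ and $1$. Write $\bar v(t)$ for the mean of $v$ over $\{\sigma=t\}$.

If $\varphi$ is piecewise linear with $\varphi(0)=\varphi(1)=0$, and $\varphi\circ\sigma$ is extended by zero, then

$$a(\varphi\circ\sigma,v)=c_D\int_0^1\varphi'\,\bar v'\,dt,\qquad c_D>0 .$$

Let $\varphi_j$ be the hat functions of a partition $0<t_1<\dots<t_q<1$. Then (14) holds with

$$\phi_j=\varphi_j\circ\sigma,\qquad\Lambda_j(v)=\bar v(t_j),\qquad\nu(v)=C\big(\bar v(0)+\bar v(1)\big).$$

We rescale $\phi_j$ and $\Lambda_j$ so that $\|\phi_j\|=1$. For $q=2$ and $t_2=1-t_1$, we get $a(\phi_1,\phi_2)=-\rho$ with $\rho=t_1/(1-t_1)$. Every $\rho\in(0,1)$ can be obtained.

### 4.3 Loss of the linear rate

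**Theorem 4** *In the setting of §4.1, let $u_1^0=u_2^0=0$ and $1<\gamma<3/2$. Then, for every $n\ge1$,*

$$\frac{\beta^2(1-\sqrt\beta)^2}{16\gamma\,n}\le\sup_{l\in H^{-1}(\Omega):\,u\ne0}\frac{\|u^n-u\|^2}{\|u^0-u\|^2}\le\frac{C(\gamma,\Omega)(1+\delta^{-2})}{n}.$$

*There is also a single load for which $\liminf_n\|u^n-u\|^{1/n}\ge1$. This last assertion and the lower bound hold for all $1<\gamma<2$.*

**Proof.** The upper bound follows from Theorem 3 with $u_i=\chi_iu$ and Poincaré's inequality.

For the lower bound, take $q=2$ in the construction above, $u=\phi_1$, and

$$1-\rho=\frac{(1-\sqrt\beta)^2}{4\gamma n}.$$

Define

$$\xi_{-1}=-1,\qquad\xi_0=0,\qquad\xi_k=\gamma\rho\,\xi_{k-1}-\beta\xi_{k-2}. \tag{15}$$

Since $\gamma\rho>2\sqrt\beta$, the characteristic roots satisfy $0<\lambda_-<\sqrt\beta<\lambda_+$. From

$$(1-\lambda_+)(1-\lambda_-)=\gamma(1-\rho) \tag{16}$$

we get $0<1-\lambda_+\le1/(4n)$. Thus $\xi_k$ is bounded, and

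$$\xi_k=\beta\,\frac{\lambda_+^k-\lambda_-^k}{\lambda_+-\lambda_-}\ge\beta\lambda_+^{k-1},\qquad k\ge1 .$$

We claim that the reduced iteration has $x_k=(1+\xi_k)\phi_1$ for odd $k$ and $x_k=\xi_k\phi_2$ for even $k$. This is true for $k=-1,0$.

In an odd step, the candidate $p_k=(1+\rho\xi_{k-1})\phi_1$ has gradient $\xi_{k-1}(\rho\phi_1+\phi_2)$. This gradient is orthogonal to $\phi_1$, and its product with $\phi_2$ is $(1-\rho^2)\xi_{k-1}\ge0$. So the candidate is the minimizer. In the same way, $p_k=\rho\xi_{k-1}\phi_2$ in an even step. Relaxation gives (15) and proves the claim.

Lemma 3 transfers this iteration to (2). We have $\|u^0-u\|=1$, $\xi_{2n}\ge\beta/2$, and

$$\|u^n-u\|^2=\|\xi_{2n-1}\phi_1+\xi_{2n}\phi_2\|^2\ge(1-\rho^2)\xi_{2n}^2 .$$

This proves the lower bound.

Finally, place copies of the example in disjoint closed shells, with parameters $\rho_j\to1$ and loads $l_j$. Let $l=\sum_j\varepsilon_jl_j$. Choose $\varepsilon_j>0$ so small that the corresponding series of loads, solutions and iterates converge absolutely. The gradients of each copy are supported in its shell, so the summed iterates satisfy the optimality conditions for $l$. The errors of different copies are orthogonal. Hence $\liminf_n\|u^n-u\|^{1/n}\ge\sup_j\lambda_+(\rho_j)^2=1$. ∎

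For $\gamma=1$, the reduced problem in this proof is solved in the first step. For $\gamma>1$, the overshoot forces the second component to become positive where $u$ vanishes. From then on, the exact subdomain solves only perform point SOR on two strongly coupled unknowns.

The same happens for the $(2d+1)$-point discretization on a uniform grid of width $h$. Take a grid cube of side $Mh$ inside the overlap. Let $\phi_1,\phi_2$ be the normalized red and black parts of its first discrete Dirichlet eigenfunction. Then (14) holds with $\Lambda_j(v)$ proportional to $\sum_x\phi_j(x)v(x)$, and with $\nu(v)$ a multiple of the sum of $v$ over the boundary nodes of the cube. Here $\rho=\cos(\pi/M)$, so (16) gives $\lambda_+\ge1-C(\gamma)M^{-2}$ for large $M$. Mesh independence is therefore lost for each fixed $\gamma\in(1,2)$.

### 4.4 Loss of convergence

**Theorem 5** *(a) Let $3/2\le\gamma<2$. For every decomposition as in §4.1, there are a load and initial values $u_i^0\in K_i$ for which $u^n$ is nonconstant and has period three.*

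*(b) Let $3/2<\gamma<2$, $\Omega=(0,1)$, $\Omega_1=(0,t_3)$ and $\Omega_2=(t_1,1)$, where $0<t_1<t_3<1$. There is a load for which $u^n$ does not converge from $u_1^0=u_2^0=0$.*

**Proof.** (a) Take $q=1$ and $u=\alpha\phi_1$. The reduced iteration is $x_k=\xi_k\phi_1$, where

$$\xi_k=-\beta\xi_{k-2}+\gamma(\alpha-\xi_{k-1})^+. \tag{17}$$

Let $\alpha=(1-\beta)^2$, $\xi_{-1}=1$ and $\xi_0=\beta^2$. Since $\beta\ge1/2$, we have $\alpha\le\beta^2$. It follows that $\xi_1=-\beta$, $\xi_2=1$ and $\xi_3=\beta^2$. Hence $u^n$ runs periodically through

$$(1+\beta^2)\phi_1,\qquad(1-\beta)\phi_1,\qquad(\beta^2-\beta)\phi_1 .$$

Now apply Lemma 3.

(b) Let $\phi_1,\phi_2$ be the normalized hat functions at $t_1,t_2$ for a partition $0<t_1<t_2<t_3$. Take $\Lambda_j(v)=v(t_j)/\phi_j(t_j)$ and $\nu(v)=Cv(t_3)$. Both functions lie in $V_1$, $\phi_2$ lies in $V_2$, and $\Lambda_1$ vanishes on $V_2$. So Lemma 3 is available. The number $\rho=-a(\phi_1,\phi_2)>0$ tends to zero as $t_2\to t_3$.

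Let $u=\rho^{-1}\phi_1+\alpha\phi_2$, with $\alpha>0$ to be chosen. Write

$$x_k=\rho^{-1}(1+\eta_k)\phi_1+(\xi_k+\eta_k)\phi_2\quad(k\text{ odd}),\qquad x_k=\xi_k\phi_2\quad(k\text{ even}).$$

The zero start corresponds to $\eta_{-1}=-1$, $\xi_{-1}=1$ and $\xi_0=0$.

Put $y=\alpha-\xi_{k-1}$. An odd step minimizes $(\rho^{-2}-1)\eta^2+(\xi-y)^2$ subject to $\xi+\eta\ge0$ and $\eta\ge-1$. Its solution is $\xi=\max(y,\rho^2y)$, $\eta=\rho^2y^-$. An even step has solution $\xi=y^+$. Thus $\xi_k$ obeys a closed recursion that depends continuously on $\rho$ and reduces to (17) at $\rho=0$. If $\xi_k$ is bounded, then so is $\eta_k$, because $\beta<1$.

Consider first $\rho=0$, and write $\xi_{3j+1}=-f_j$ and $\xi_{3j+2}=f_j+h_j$. For small $\alpha$,

$$f_0=\beta-\gamma\alpha,\qquad h_0=\beta^2+(1-\beta^2)\alpha.$$

As long as $\beta f_j>\alpha$ and $h_j>0$, (17) gives

$$\xi_{3j+3}=\beta f_j,\qquad f_{j+1}=\beta(f_j+h_j),\qquad h_{j+1}=\gamma\alpha+\beta^2h_j .$$

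This affine map of $(f_j,h_j)$ has eigenvalues $\beta,\beta^2$ and fixed point

$$f^*=\frac{\beta\alpha}{(1-\beta)^2},\qquad h^*=\frac\alpha{1-\beta}.$$

Fix $\alpha$ so small that $f_0\ge f^*$ and $h_0\ge h^*$. These inequalities persist, and $\beta f^*>\alpha$ because $\beta>1/2$. Hence $\xi_k$ tends to a multiple of the cycle in (a). On that cycle $y\ne0$ in every step.

Near the cycle, the six-step map is therefore affine for all small $\rho$, with coefficients continuous in $\rho$. At $\rho=0$ its eigenvalues are $\beta^2,\beta^4$. Choose a norm in which it contracts, and a small closed ball around its fixed point. For small $\rho$, the perturbed map still sends this ball into itself.

The trajectory for $\rho=0$ enters the interior of the ball after finitely many steps. By continuity, so does the trajectory for small $\rho>0$. That trajectory is bounded, and $a(u^n,\phi_2)=\xi_{2n-1}+\xi_{2n}-1$ returns infinitely often to three separated intervals. Lemma 3 finishes the proof. ∎

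## 5 Conclusion

For the obstacle problem with two colors, the linear rate of [15] extends to no $\gamma\in(1,2)$, and convergence from all admissible initial values extends exactly to $\gamma<3/2$.

The second restriction also limits the gain on problems where over-relaxation helps. For two lines at angle $\arccos\rho$, without constraints, the errors satisfy the recursion in (15), as in Young's theory [17]. By (16), for fixed $\gamma$,

$$1-\lambda_+\sim\frac{\gamma}{2-\gamma}(1-\rho)\qquad\text{as }\rho\to1.$$

A parameter that is safe for all obstacle problems thus gains asymptotically less than a factor of three here. The optimal linear parameter tends to $2$ and lies in the range where cycles occur.

Our convergence results concern quadratic energies and a fixed decomposition whose components are carried from sweep to sweep, as in [15]. They do not cover methods that split the iterate anew in each sweep. We have not computed $m_0$. For $10\le m<m_0$, Theorems 1 and 2 only place the threshold between $\inf_\theta\gamma_m(\theta)$ and $\min\{\gamma_m(2\pi/3),\gamma_m(\pi/2)\}$. Finally, the examples of Theorem 2 are not obstacle problems, so for (2) with more than two colors the safe range may be larger than that given by Theorem 1.
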